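# Universality of Equivariant Feature Models for Noncompact Groups via a Growth Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study models that combine finitely many fixed equivariant features using coefficients learned from invariant features. For compact groups, polynomial generators make these models universal. We determine when universality is possible for a real reductive group $G\subset\mathrm{GL}(V)$ acting on tuples of vectors in $V$. Finitely many continuous features suffice for every tuple length and output representation if and only if $\|g\|/\|\operatorname{Ad}g\|\to0$ as $g\to\infty$ in $G$. When this holds, the polynomial generators themselves are universal, except possibly for two restricted root systems. This gives an equivariant Weierstrass theorem for the special linear, symplectic and indefinite unitary groups, and for Lorentz spinors. When it fails, the obstruction persists for tensor product networks of any depth and for targets of any prescribed finite smoothness. The same obstruction occurs for all but finitely many irreducible representations of each noncompact simple group.

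## 1 Introduction

The symmetries of relativistic and Hamiltonian systems form noncompact groups. A learned model of such a system should commute with these symmetries, and it should be flexible enough to fit any law that does.

Let a group $G$ act linearly on real vector spaces $X$ and $Y$. A map $F:X\to Y$ is *equivariant* if $F(gx)=gF(x)$ for all $g$ and $x$. A widely used equivariant model is

$$F_a(x)=\sum_{i=1}^M a_i(r(x))\,m_i(x).\tag{1}$$

Here $r:X\to\mathbb R^R$ is invariant, the $m_i:X\to Y$ are equivariant, and only $a:\mathbb R^R\to\mathbb R^M$ is learned [21, 22].

Liu and Kileel [13] develop this model for arbitrary semisimple representations. Their features are minimal homogeneous generators for the algebra of invariant polynomials and for the module of equivariant polynomials, or *covariants*. They show that approximability is decided separately on each level set of $r$, and that the model is universal when $G$ is compact [13, Proposition 1.1]. The compact case rests on averaging over $G$.

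For noncompact groups there is no such average, and the literature is mixed. Universality has been asserted for the Lorentz group [3, 5]. On the other hand, Hume, Bamberger and Bronstein [8] point out that Lorentz architectures do not detect time orientation. Closest to our work, Lawrence and Harris [12] found an $\mathrm{SL}_2(\mathbb R)$-equivariant map that cannot be approximated by covariants with invariant coefficients. A single bad target might be cured by adding a feature. We ask when *any* finite collection of continuous features is enough, and when the polynomial generators already are.

Throughout, $G\subset\mathrm{GL}(V)$ is *real reductive*: it is an open subgroup of a real algebraic group and is closed under transposition. Every real algebraic group acting semisimply has this form in a suitable basis [18]. Representations are real, finite-dimensional and rational. We write $nV$ for the space of $n$-tuples in $V$. Since $V$ may be reducible, this covers any finite list of input types.

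**Definition 1.1.** A *feature set* for $(X,Y)$ consists of a continuous invariant map $r$ and finitely many continuous equivariant maps $m_i$. It *approximates* $F$ if the models (1), with $a$ continuous, come arbitrarily close to $F$ uniformly on each compact set. It is *universal* if it approximates every continuous equivariant map.

Restricting $a$ to polynomials, or to any other dense class, gives the same notion.

Let $\mathfrak p$ be the space of symmetric matrices in the Lie algebra $\mathfrak g$. For $\lambda\in\mathfrak p$, let $\tau_X(\lambda)$ be the largest eigenvalue of $\lambda$ on a representation $X$. In particular, $\tau_{\mathfrak g}$ refers to the adjoint representation.

**Definition 1.2.** The representation $V$ is *slow* if

$$\tau_V(\lambda)<\tau_{\mathfrak g}(\lambda)\qquad\text{for all nonzero }\lambda\in\mathfrak p.\tag{2}$$

By the polar decomposition, (2) says that $\|g\|/\|\operatorname{Ad}g\|\to0$ as $g\to\infty$ in $G$. It holds vacuously for compact groups. This condition decides the first question.

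**Theorem 1.3.** *Let $G\subset\mathrm{GL}(V)$ be real reductive.*

*(i) If $V$ is slow, then $(nV,Y)$ has a universal feature set for every $n$ and $Y$. Any generators of the invariant algebra may serve as $r$.*

*(ii) If $V$ is not slow and $n>\dim V$, then some $(nV,Y)$ has no universal feature set. Moreover, given $k<\infty$, one can choose $Y$ so that every feature set with $M$ equivariant features fails to approximate some $C^k$ equivariant map on a set of $M+1$ inputs.*

The next theorem answers the second question outside two root systems.

**Theorem 1.4.** *Suppose that $V$ is slow and that no simple ideal of $\mathfrak g$ has restricted root system $B_3$ or $G_2$. Then, for all $n$ and $Y$, generators of the invariant algebra and covariant module form a universal feature set for $(nV,Y)$. Equivalently, every continuous equivariant map $nV\to Y$ is a locally uniform limit of covariants.*

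The positive results come from a rigidity phenomenon. For slow $V$, continuity forces an equivariant map to be polynomial in the directions that invariants cannot see. The negative result comes from a construction of equivariant bump functions, using Zariski's main theorem. These functions distinguish orbits on which all continuous invariants agree.

Section 2 describes three settings from earlier work. Section 3 proves the theorems and extends them to smooth targets, deep networks and single irreducible inputs. Section 4 treats specific groups, and Section 5 lists open questions. Appendix A contains the longer proofs.

## 2 Noncompact examples in prior works

**Example 2.1 (Lorentz group networks).** Bogatskiy et al. [3] combine tensor products with learned functions of scalars. Take

$$G=\mathrm{SO}^+(1,3),\qquad X=n\mathbb R^{1,3}.$$

Their Theorem 4.1 asserts universality for all representations of this group and of its cover $\mathrm{SL}_2(\mathbb C)$. For uniform approximation on compact sets, the assertion holds for Weyl spinor inputs and fails for four-vector inputs with suitable outputs (Proposition 3.14 and Section 4.2).

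**Example 2.2 (Symplectic tensor learning).** Gregory et al. [6] parameterize polynomial and entire equivariant maps between tensor representations. One case is

$$G=\mathrm{Sp}_{2d}(\mathbb R),\qquad X=n\mathbb R^{2d},\qquad Y=(\mathbb R^{2d})^{\otimes j}.$$

Theorem 1.4 shows that in this case their polynomial maps approximate all continuous equivariant targets.

**Example 2.3 (Polynomial optimization).** Lawrence and Harris [12] learn positivity certificates for binary forms, with

$$G=\mathrm{SL}_2(\mathbb R),\qquad X=\operatorname{Sym}^d\mathbb R^2.$$

Corollary 4.2 shows that universal feature sets exist for all outputs exactly when $d\le4$.

## 3 Universal feature sets for real reductive groups

Let $K=G\cap\mathrm O(V)$, so that $G=K\exp\mathfrak p$. Every representation has an inner product for which $K$ acts orthogonally and $\mathfrak p$ symmetrically. For $\lambda\in\mathfrak p$, let $X_{\lambda>0}$ be the sum of the eigenspaces of $\lambda$ with positive eigenvalue, and define $X_{\lambda\ge0}$ and $X_{\lambda=0}$ similarly. Weights and roots are restricted ones, relative to a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ [11, Chapters VI–VII]. We begin with standard facts.

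**Lemma 3.1.** *Let $X$ be a representation of $G$.*

*(a) Every orbit closure contains a unique closed orbit. Let $\rho:X\to Q$ send each point to that orbit. With the quotient topology, $Q$ is homeomorphic to a closed subset of a Euclidean space.*

*(b) An orbit is closed if and only if it contains a minimal vector, meaning a vector $x$ with $\langle\lambda x,x\rangle=0$ for all $\lambda\in\mathfrak p$. The stabilizer of a minimal vector is real reductive.*

*(c) The fiber of $\rho$ through $0$ is $\operatorname{Null}_G(X)=\bigcup_{\lambda\in\mathfrak p}X_{\lambda>0}$.*

*(d) Let $x$ be minimal, $H=G_x$ and $N=(\mathfrak gx)^\perp$. There is an open set $B\ni0$ in $N$, a union of fibers for $H$, such that $[g,v]\mapsto g(x+v)$ maps $G\times_HB$ diffeomorphically onto an open union of fibers of $\rho$.*

*Proof.* See [1, 15, 19]. Part (d) is the real form of Luna's slice theorem. ∎

From now on, a *fiber* is a fiber of $\rho$. Continuous invariants are constant on fibers. By (d), the fiber through a minimal vector $x$ is $G(x+\operatorname{Null}_H(N))$. It also contains $x+\operatorname{Null}_H(X)$. Apply (c) to $H$, and note that only finitely many subspaces $X_{\lambda>0}$ occur up to conjugacy. The fiber is therefore a finite union

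$$\bigcup_j G\,(x+X_{\lambda_j>0}),\qquad \lambda_j\in\mathfrak p,\quad\lambda_jx=0.\tag{3}$$

| | $V$ slow | $V$ not slow |
|---|---|---|
| Equivariant maps on a fiber | Proposition 3.6 | Theorem 3.8 |
| Continuous features | Proposition 3.3, Lemma 3.7 | Proposition 3.9 |
| Polynomial features | Proposition 3.12 | Proposition 3.14 |

*Table 1: Roadmap for Section 3.*

### 3.1 Reduction to fibers

The following is the criterion of [13, Proposition 1.1(i)], stated for continuous features.

**Lemma 3.2.** *A feature set approximates a continuous map $F$ if and only if, on every level set of $r$, the map $F$ is a constant linear combination of the $m_i$.*

*Proof.* On a level set, all models lie in the span of the $m_i$. This span is finite-dimensional, hence closed under pointwise limits.

Conversely, fix a compact set $\Omega$ and $\varepsilon>0$. The combination that equals $F$ on $r^{-1}(\xi)$ is within $\varepsilon$ of $F$ on $\Omega\cap r^{-1}(W)$, for some neighborhood $W$ of $\xi$. Join these combinations by a partition of unity on $r(\Omega)$. ∎

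For $\xi\in Q$, consider the $C^k$ equivariant maps $\rho^{-1}(W)\to Y$, where $W$ ranges over open neighborhoods of $\xi$. Let $\mathcal E^k_\xi$ be the vector space of their restrictions to $\rho^{-1}(\xi)$.

**Proposition 3.3.** *If $\mathcal E^k_\xi$ is finite-dimensional for every $\xi$, then some feature set with $r=\rho$ approximates every $C^k$ equivariant map $X\to Y$.*

*Proof.* See Appendix A.1. ∎

### 3.2 Slow representations

Call a nonzero $h\in\mathfrak a$ *extreme* if the weights of $V$ that vanish on $h$ span a hyperplane in $\mathfrak a^*$.

**Lemma 3.4.** *Let $V$ be slow and $h$ extreme. There is $u\in\mathfrak g$ with*

$$uV_{h\ge0}=0,\qquad uV=V_{h>0}.$$

*After a positive rescaling, the eigenvalues of $h$ on $V$ lie in $\{0,\pm1\}$, and $\exp(i\pi h)\in K$.*

*Proof.* Put $\tau=\tau_{\mathfrak g}(h)=\tau_{\mathfrak g}(-h)$. By (2), the eigenvalues of $h$ on $V$ lie in $(-\tau,\tau)$. Choose a nonzero root vector $u$ with $[h,u]=\tau u$. Comparing eigenvalues gives

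$$uV_{h\ge0}=0,\qquad uV\subset V_{h>0},\qquad u^{\top}V_{h\le0}=0.$$

The commutator $[u,u^\top]$ is symmetric and centralizes $\mathfrak a$, so it lies in $\mathfrak a$. It is nonzero because a nonzero nilpotent matrix is not normal. It kills $V_{h=0}$, so extremality gives $[u,u^\top]=ch$ with $c\ne0$. On $V_{h>0}$ this reads $uu^\top=ch$. Hence $c>0$ and $uV=V_{h>0}$.

Rescale $h$ and $u$ so that $\tau=2$ and $c=1$. Then $(u,h,u^\top)$ is an $\mathfrak{sl}_2$-triple, and the eigenvalues of $h$ are integers in $(-2,2)$. Thus $V$ is a sum of trivial and standard $\mathfrak{sl}_2$-modules. On each of them $\exp(i\pi h)=\exp(\pi(u-u^\top))$, and the right side lies in $K$. ∎

The next lemma is a linear version of the shearing argument from the theory of unipotent flows [17].

**Lemma 3.5.** *Let $u\in\mathfrak g$ satisfy $u^2=0$, and let $x,w\in nV$ with $ux=0$. Let $F$ be continuous and equivariant on an invariant open set containing $x+\mathbb R\,uw$. Then $F(x+t\,uw)$ is a polynomial in $t$ of degree less than $\dim Y$.*

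*Proof.* For small $\varepsilon\ne0$,

$$F(x+\varepsilon w+t\,uw)=F\big(e^{tu/\varepsilon}(x+\varepsilon w)\big)=e^{tu/\varepsilon}F(x+\varepsilon w).$$

Since $u$ acts nilpotently on $Y$, the right side is a polynomial in $t$ of degree less than $\dim Y$. So is its pointwise limit as $\varepsilon\to0$. ∎

**Proposition 3.6 (Rigidity).** *Let $V$ be slow, $X=nV$, and $\lambda x=0$, where $\lambda\in\mathfrak p$ and $x\in X$. Let $F$ be continuous and equivariant on an invariant open set containing the fiber through $x$. Then $F$ is polynomial on $x+X_{\lambda>0}$, of degree at most $\dim X\dim Y$. Consequently, every $\mathcal E^0_\xi$ is finite-dimensional.*

*Proof.* Choose $\mathfrak a\ni\lambda$. Consider the cone of $\eta\in\mathfrak a$ such that, for every weight $\mu$ of $V$,

$$\mu(\lambda)\ge0\Rightarrow\mu(\eta)\ge0,\qquad \mu(\lambda)\le0\Rightarrow\mu(\eta)\le0.$$

This cone is polyhedral. It is pointed because the weights span $\mathfrak a^*$. Hence $\lambda$ is a sum of vectors $h$ on extreme rays of the cone. These vectors are extreme in the sense above, and

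$$V_{\lambda\ge0}\subset V_{h\ge0},\qquad V_{\lambda>0}=\sum_hV_{h>0}.$$

By Lemma 3.4, $X_{\lambda>0}$ has a basis of vectors $uw$, where $u^2=0$ and $u$ kills every point of $x+X_{\lambda>0}$. By Lemma 3.5, $F$ has degree less than $\dim Y$ in each of the corresponding coordinates separately. Interpolation on a grid shows that it is jointly polynomial. The last assertion follows from (3). ∎

Let $G_{\mathbb C}$ be the Zariski closure of $G$ in $\mathrm{GL}(V_{\mathbb C})$. In general, real closed orbits need not be separated by polynomials. Slowness rules this out.

**Lemma 3.7.** *Let $V$ be slow. Invariant polynomials separate the fibers of $nV$. For each minimal vector $x\in nV$, the group $G_x$ is Zariski dense in $(G_{\mathbb C})_x$.*

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 1.3(i).* Propositions 3.3 and 3.6 give a universal feature set with $r=\rho$. By Lemma 3.7, generators of the invariant algebra have the same level sets as $\rho$. Lemma 3.2 allows us to substitute them. ∎

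### 3.3 Representations that are not slow

Call a representation $X$ *obstructed* if the following holds for every $k<\infty$. There are a representation $Y$ and points $x_1,x_2,\ldots$ in a single fiber such that, for every $l$, some $C^k$ equivariant maps $F_1,\ldots,F_l:X\to Y$ satisfy

$$F_i(x_j)\neq0\iff i=j\qquad(1\le i,j\le l).\tag{4}$$

An obstructed $X$ satisfies the conclusion of Theorem 1.3(ii). Indeed, take $l=M+1$. The $F_i$ are linearly independent on $\{x_1,\dots,x_l\}$. On the same set $r$ is constant, so all models lie in a space of dimension at most $M$.

**Theorem 3.8 (Equivariant bump functions).** *Let $X$ be any representation, and let $x_0\in X$ have finite stabilizer. Suppose that $x_0$ is a limit of points that lie in one fiber and in pairwise distinct orbits. Then $X$ is obstructed.*

*Sketch.* Zariski's main theorem yields a polynomial map $\psi$ from $X$ to a representation, with $\psi(x_0)\ne0$. It has the property that $g\psi(s)\to0$ whenever $g\to\infty$ while $s$ and $gs$ stay bounded. Let $S$ be a small transversal to the orbit of $x_0$, and let $\phi$ be a bump function on $S$. For large $\nu$, the Poincaré series

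$$F_\phi(x)=\sum_{(g,s)\in G\times S,\ gs=x}\phi(s)\,\big(g\psi(s)\big)^{\otimes\nu}\tag{5}$$

defines a $C^k$ equivariant map on all of $X$. The full proof is in Appendix A.3. ∎

The next proposition completes the proof of Theorem 1.3.

**Proposition 3.9.** *If $V$ is not slow and $n>\dim V$, then $nV$ is obstructed.*

*Proof.* Let $\mathfrak c$ be the intersection of $\mathfrak p$ with the center of $\mathfrak g$.

*Case 1: $\mathfrak c=0$.* Choose a dominant $\lambda\in\mathfrak a$ with $\tau_V(\lambda)\ge\tau_{\mathfrak g}(\lambda)>0$. Choose a $\mathfrak g$-irreducible summand of $V$ whose highest weight $\mu$ satisfies $\mu(\lambda)=\tau_V(\lambda)$. Write $\mathfrak g=\mathfrak g'\oplus\mathfrak g''$ as a sum of ideals, where $\mathfrak g'$ is the sum of the noncompact simple ideals acting nontrivially on this summand.

Replace $\lambda$ by its component in $\mathfrak g'$. This does not change $\mu(\lambda)$. For the highest root $\theta$ of each simple ideal of $\mathfrak g'$, we have

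$$\mu(\lambda)\ge\theta(\lambda),\qquad\mu(\theta^\vee)>0.$$

We claim that no nonzero element of $\mathfrak g$ kills $V_{\lambda\ge0}$. The annihilator of this space is normalized by $\mathfrak a\cap\mathfrak g'$ and by the positive root spaces of $\mathfrak g'$. If it is nonzero, it therefore contains a highest weight vector $u$ for the adjoint action of $\mathfrak g'$. There are two possibilities.

* If $u\in\mathfrak g''$, then $V/\ker u$ is a $\mathfrak g'$-module. On it, $\lambda$ has trace zero and only negative eigenvalues. Hence $u=0$.
* If $u\in\mathfrak g_\theta$, take a highest weight vector $v$ of weight $\mu$. Then $u^\top v\in V_{\lambda\ge0}$. However, $uu^\top v=[u,u^\top]v\ne0$, because $[u,u^\top]$ is a positive multiple of $\theta^\vee$.

Both are contradictions, which proves the claim.

Take a basis $v_1,\dots,v_d$ of $V_{\lambda\ge0}$ with $v_1\in V_{\lambda>0}$, and set

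$$x_t=(v_1,\dots,v_d,\,tv_1,\,0,\dots,0).\tag{6}$$

By the claim, these points have finite stabilizers. They lie in distinct orbits, since the linear relation between entries $1$ and $d+1$ determines $t$. They lie in one fiber, since $e^{-s\lambda}x_t$ has a limit independent of $t$ as $s\to\infty$. Theorem 3.8 applies.

*Case 2: $\mathfrak c\ne0$.* The group $G$ permutes the weight spaces of $\mathfrak c$ in $V$. Let $V_1$ be one with nonzero weight, let $d=\dim V_1$, and let $V_j$ range over its translates. Fix generators $e_j$ of the lines $\Lambda^dV_j$.

For $x\in nV$, project all entries to $V_j$. Write the wedge of entries $1,2,\dots,d$ as $D_j(x)e_j$, and the wedge of entries $d+1,2,\dots,d$ as $D_j'(x)e_j$. For $\phi\in C_c^\infty(\mathbb R)$ and an integer $\nu>k$, the homogeneous function $\varphi(y,z)=y^\nu\phi(z/y)$ extends to a $C^k$ function on $\mathbb R^2$. Put

$$F(x)=\sum_j\varphi\big(D_j(x),D'_j(x)\big)\,e_j^{\otimes\nu}\ \in(\Lambda^dV)^{\otimes\nu}.$$

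This expression does not depend on the choice of the $e_j$, so $F$ is equivariant. Define $x_t$ by (6), using a basis of $V_1$ with wedge $e_1$. Every $x_t$ lies in the null cone, and $F(x_t)=\phi(t)e_1^{\otimes\nu}$. Suitable choices of $\phi$ give (4). ∎

### 3.4 Polynomial generators

We first classify slow representations. We use the numbering of [4]. We treat $BC_r$ through its subsystem $C_r$, which has the same chambers and highest root.

**Proposition 3.10.** *The representation $V$ is slow if and only if the following hold. The center of $\mathfrak g$ meets $\mathfrak p$ trivially. At most one noncompact simple ideal acts nontrivially on each $\mathfrak g$-irreducible summand. If there is such an ideal, the highest weight of the summand appears in this table.*

| Root system | $A_r$ | $C_r$, $BC_r$ | $B_3$ | $G_2$ |
|---|---|---|---|---|
| Highest weight | $\omega_1$ or $\omega_r$ | $\omega_1$ | $\omega_3$ | $\omega_1$ |

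*Proof.* Suppose $V$ is slow. For central $\lambda$, the inequality (2) cannot hold for both $\lambda$ and $-\lambda$. This gives the first condition.

Let $\mu$ be the highest weight of a summand, and let $\theta$ be the highest root of an ideal acting nontrivially on it. Then $\mu(\theta^\vee)$ is a positive integer less than $\tau_{\mathfrak g}(\theta^\vee)=2$, so it equals $1$. Two such ideals would violate (2) at $\theta_1^\vee+\theta_2^\vee$. This gives the second condition and shows that $\mu$ is a fundamental weight.

Given the first two conditions, (2) says exactly that each $\theta-\mu$ has strictly positive coefficients in the simple roots of its ideal. The plates in [4] confirm this for the listed weights. For every other $\omega_i$ with $\omega_i(\theta^\vee)=1$, the coefficient of $\alpha_i$ in $\theta-\omega_i$ is nonpositive. ∎

**Lemma 3.11.** *Under the hypotheses of Theorem 1.4, for each $\lambda\in\mathfrak a$ there is $\lambda'\in\mathfrak a$ such that:*

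*(a) $\mu(\lambda')$ and $\mu(\lambda)$ have the same sign, possibly zero, for every weight $\mu$ of $V$;*

*(b) $\alpha(\lambda)\ge0$ implies $\alpha(\lambda')\ge0$ for every root $\alpha$;*

*(c) $\lambda'$ has at most one positive eigenvalue on each $\mathfrak g$-irreducible summand of $V$.*

*Proof.* Work in each simple ideal separately. In types $C_r$ and $BC_r$, the nonzero weights are $\pm\epsilon_1,\dots,\pm\epsilon_r$. Set $\epsilon_i(\lambda')=\operatorname{sign}\epsilon_i(\lambda)$.

In type $A_r$, the weights of a summand are $\epsilon_1,\dots,\epsilon_{r+1}$ or their negatives, where $\sum\epsilon_i=0$. Suppose that $a$ of the numbers $\epsilon_i(\lambda)$ are positive and $b$ are negative. Replace the positive ones by $1/a$ and the negative ones by $-1/b$.

Both substitutions are nondecreasing and preserve signs, and the first is odd. The three properties follow. ∎

**Proposition 3.12.** *Under the hypotheses of Theorem 1.4, every continuous equivariant map $nV\to Y$ agrees on each fiber with a covariant.*

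*Proof.* See Appendix A.4. ∎

*Proof of Theorem 1.4.* By Lemma 3.7, the level sets of the invariant generators are the fibers. On a fiber, every covariant is a constant linear combination of the module generators. Apply Proposition 3.12 and Lemma 3.2. ∎

### 3.5 Extensions of the basic results

In Theorem 1.3(ii), the output $Y$ depends on $k$. This dependence is necessary. The next result is a finitely differentiable, equivariant counterpart of Luna's work on smooth invariants [16].

**Proposition 3.13 (Smooth targets).** *For any representations $X$ and $Y$, there are $k<\infty$ and a feature set that approximates every $C^k$ equivariant map $X\to Y$.*

*Proof.* The weights of $X$ have finitely many sign patterns on $\mathfrak a$. Choose a representative $\lambda$ of each pattern with $X_{\lambda>0}\neq0$, and let $\delta(\lambda)$ be its least positive eigenvalue on $X$. Take $k\ge\tau_Y(\lambda)/\delta(\lambda)$ for all representatives. In (3), we may assume that each $\lambda_j$ is $K$-conjugate to a representative.

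Let $\Delta$ be the difference between $F(x+\cdot)$ and its Taylor polynomial of degree $k$. It is $G_x$-equivariant. For $v\in X_{\lambda_j>0}$ and $s\to\infty$,

$$\Delta(v)=e^{s\lambda_j}\Delta(e^{-s\lambda_j}v)=o\big(e^{s(\tau_Y(\lambda_j)-k\delta(\lambda_j))}\big)=o(1).$$

Thus $\Delta(v)=0$. By (3), each $\mathcal E^k_\xi$ is finite-dimensional, and Proposition 3.3 applies. ∎

A *tensor product network* is a finite composition of equivariant affine maps, concatenations, tensor products, and arbitrary functions of invariant scalar activations.

**Proposition 3.14 (Depth).** *Let $X$ be obstructed and $k<\infty$. For some $Y$, there are a $C^k$ equivariant map $X\to Y$ and a finite set on which it cannot be approximated by tensor product networks, even if their depth and hidden representations may vary.*

*Proof.* By induction on the layers, each activation agrees on a given fiber with a covariant. Indeed, an invariant scalar activation is then constant on the fiber, and so is any function of it. Hence on this fiber all networks lie in the span of the finitely many generators of the covariant module. Apply (4) with $l$ larger than their number. ∎

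Repeated inputs are not needed for an obstruction.

**Proposition 3.15 (Single inputs).** *Let $G$ be connected, with $\mathfrak g$ simple and noncompact. Let $h=\theta^\vee$, where $\theta$ is the highest root. If $\dim X_{h\ge2}>\dim G$, then $X$ is obstructed. This holds for all but finitely many irreducible $X$.*

*Proof.* Let $0\ne u\in\mathfrak g$. By simplicity, some conjugate $u'$ has a nonzero component $e$ in $\mathfrak g_\theta$. Then $\exp(-2s)\operatorname{Ad}(\exp sh)u'\to e$ as $s\to\infty$. Semicontinuity and $\mathfrak{sl}_2$-theory give, on $X$,

$$\dim\ker u\le\dim\ker e=\dim X_{h=0}+\dim X_{h=1}.$$

The points with infinite stabilizer therefore form a semialgebraic set of dimension less than $\dim X_{h\ge0}$. Choose $x_0\in X_{h\ge0}$ outside this set. The affine space $x_0+X_{h>0}$ lies in one fiber and has dimension greater than $\dim G$. Every neighborhood of $x_0$ in it thus meets infinitely many orbits, and Theorem 3.8 applies.

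Finally, $\dim X_{h\ge2}\ge\lfloor\tau_X(h)/2\rfloor$. The $K$-conjugates of $h$ generate $\mathfrak g$, so a bound on $\tau_X(h)$ bounds the operator norms of a fixed basis of $\mathfrak g$. This bounds the highest weights of $X_{\mathbb C}$. ∎

## 4 Universality for specific groups

### 4.1 Special linear, symplectic and unitary groups

Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\lambda$ in the defining representation. For $\mathrm{SL}_d$, condition (2) reads $\lambda_1<\lambda_1-\lambda_d$. For the symplectic and indefinite unitary groups, it reads $\lambda_1<2\lambda_1$. The root systems have type $A$, $C$ or $BC$, so Theorem 1.4 gives the following.

**Corollary 4.1 (Equivariant Weierstrass theorem).** *Let $G$ be $\mathrm{SL}_d(\mathbb R)$, $\mathrm{SL}_d(\mathbb C)$, $\mathrm{SL}_d(\mathbb H)$, $\mathrm{Sp}_{2d}(\mathbb R)$, $\mathrm{Sp}_{2d}(\mathbb C)$, $\mathrm U(p,q)$, $\mathrm{SU}(p,q)$ or $\mathrm{Sp}(p,q)$, viewed as a real group. Let $X$ be a sum of copies of the defining representation and its dual. For every $Y$, covariants are dense among continuous equivariant maps $X\to Y$.*

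By contrast, $\mathrm{GL}_d(\mathbb R)$ has noncompact center, so its defining representation is not slow.

### 4.2 Orthogonal and spin groups

For $\mathrm O(p,q)$ with $p,q\ge1$, a boost has $\tau_V=1$ and $\tau_{\mathfrak g}\le1$. Thus the vector representation is not slow.

For $\mathrm{Spin}(p,q)$ with $1\le p<q$ acting on spinors, let $\lambda$ have boost parameters $\lambda_1\ge\dots\ge\lambda_p\ge0$. Then

$$\tau_V(\lambda)=\tfrac12(\lambda_1+\dots+\lambda_p),\qquad\tau_{\mathfrak g}(\lambda)=\lambda_1+\lambda_2,$$

where $\lambda_2=0$ if $p=1$. Spinors are therefore slow exactly when $p\le3$. Theorem 1.4 covers the Lorentz groups ($p=1$) and the conformal groups ($p=2$).

### 4.3 Binary forms

**Corollary 4.2.** *Let $G=\mathrm{SL}_2(\mathbb R)$ and $X=\operatorname{Sym}^d\mathbb R^2$. Universal feature sets exist for all $Y$ if and only if $d\le4$.*

*Proof.* For $d\le4$, the classical normal forms show that each fiber contains finitely many orbits. Each $\mathcal E^0_\xi$ is then finite-dimensional, and Proposition 3.3 applies.

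For $d\ge5$, the forms $t\,y^{d-2}z(y+z)$ with $t\ne0$ lie in the null cone. They have the same three distinct roots, and only finitely many elements of $G$ permute these roots. Hence their stabilizers are finite, and each orbit contains finitely many of them. Apply Theorem 3.8. ∎

## 5 Conclusion

For tuples of inputs of given types, universality of the model (1) is governed by one comparison: the input representation must grow more slowly than the adjoint representation. When it does, the generators computed in [13] are sufficient, with two possible exceptions. When it does not, no finite set of continuous features handles a suitably chosen output.

Three questions remain. For the root systems $B_3$ and $G_2$, we have shown that finitely many continuous features suffice, but we do not know whether covariants do. Next, our criterion concerns all tuple lengths and outputs at once. Is there a comparably explicit test for one fixed pair $(X,Y)$? Finally, our obstructions concern uniform and pointwise error. How large must the coefficient functions be to achieve small mean-square error near an obstructed fiber?

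## Appendix A: Proofs

### A.1 Proof of Proposition 3.3

Regard $Q$ as a closed subset of $\mathbb R^R$. The stabilizers of minimal vectors form a semialgebraic family. By Hardt's triviality theorem [2, Theorem 9.3.2], the minimal vectors split into finitely many connected sets, on each of which the stabilizer has constant dimension and constant number of components. Let $Z\subset Q$ be the image of one such set. By Lemma 3.2, it suffices to find finitely many continuous equivariant maps whose restrictions span a space containing $\mathcal E^k_\xi$, for every $\xi\in Z$.

*Local construction.* Fix $\xi\in Z$, and take $x,H,N,B$ as in Lemma 3.1(d), with $\rho(x)=\xi$. For $v\in B$, the stabilizer of $x+v$ is $H_v$. It has the same dimension and number of components as $H$ only if $v\in N^H$. Thus the points of $Z$ near $\xi$ have the form $\rho(x+z)$ with $z\in N^H$. The vector $z$ depends continuously on the point, because the projection $N\to N^H$ is invariant. The corresponding fiber is $G(x+z+\operatorname{Null}_H(N))$.

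Equivariant $C^k$ maps near this fiber correspond to $H$-equivariant $C^k$ maps near $z+\operatorname{Null}_H(N)$. Translation by $z$ commutes with $H$, so $\dim\mathcal E^k_{\rho(x+z)}$ is independent of $z$. As $Z$ is connected, this dimension has a constant value $d$ on $Z$.

Choose maps $F_1,\dots,F_d$ representing a basis of $\mathcal E^k_\xi$. Linear independence of the maps $F_j(x+z+\cdot)$ on $\operatorname{Null}_H(N)$ is an open condition on $z$. Hence the $F_j$ give a basis at all nearby points of $Z$. After multiplication by a cutoff function of $\rho$ that equals $1$ near $\xi$, they are continuous on all of $X$.

*Gluing.* We have covered $Z$ by open subsets of $\mathbb R^R$, each equipped with $d$ such maps. This cover has a countable open refinement $\{W_{il}\}$, with $0\le i\le R$, in which sets with the same $i$ are disjoint. For example, triangulate the union finely and take the open stars of the barycenters of $i$-simplices in the barycentric subdivision.

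Let $F_{il1},\dots,F_{ild}$ be the maps attached to $W_{il}$. Let $\chi_{il}\ge0$ be continuous and positive exactly on $W_{il}$. Set

$$m_{ij}=\sum_l\varepsilon_{il}\,(\chi_{il}\circ\rho)\,F_{ilj}.$$

Choose $\varepsilon_{il}>0$ so that the $l$-th term has norm at most $2^{-l}$ on the ball of radius $l$. Then $m_{ij}$ is continuous and equivariant. Over $W_{il}$, it is a positive multiple of $F_{ilj}$ on each fiber. These $(R+1)d$ maps suffice. ∎

### A.2 Proof of Lemma 3.7

Let $U$ be the group of unitary elements of $G_{\mathbb C}$. Since $G=K\exp\mathfrak p$ is Zariski dense in $G_{\mathbb C}$, the group $K$ meets every component of $U$. The Cartan decomposition for compact symmetric pairs [7, Chapter V, §6] gives $U=K\exp(i\mathfrak a)K$.

We claim that if $x\in nV$ and $g\in U$ are such that $gx$ is real, then $g\in K\cdot U_x^0$. Here $U_x^0$ is the identity component of the stabilizer. After moving $x$ by an element of $K$, we may assume that $g=\exp(i\pi\eta)$ with $\eta\in\mathfrak a$. Reality of $gx$ means that $\mu(\eta)\in\mathbb Z$ for every weight $\mu$ occurring in $x$.

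Choose a maximal independent set $\mu_1,\dots,\mu_s$ of these weights, and extend it to a basis of $\mathfrak a^*$ consisting of weights of $V$. Each vector $h_j$ of the dual basis is extreme and has $1$ as an eigenvalue. It is therefore already normalized as in Lemma 3.4, so $\exp(i\pi h_j)\in K$. Put

$$\eta'=\sum_{j\le s}\mu_j(\eta)h_j.$$

Then $\exp(i\pi\eta')\in K$ and $(\eta-\eta')x=0$. This proves the claim.

A real minimal vector is also minimal for $G_{\mathbb C}$. By the Kempf–Ness theorem [10], two minimal vectors on which all invariant polynomials agree lie in one $U$-orbit. By the claim, they lie in one $K$-orbit. Thus invariant polynomials separate closed orbits, and hence fibers.

For minimal $x$, the same theorem identifies $(G_{\mathbb C})_x$ with the complexification of $U_x$. The claim gives $U_x=K_xU_x^0$, so $G_x$ meets every component of $(G_{\mathbb C})_x$. The Lie algebra of $(G_{\mathbb C})_x$ is the complexification of that of $G_x$. Hence $G_x$ is Zariski dense. ∎

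### A.3 Proof of Theorem 3.8

*Step 1: a decaying polynomial.* We use Zariski's main theorem in the following form [20]. Let $\mathcal B$ be a finitely generated $\mathcal A$-algebra, and let $\mathcal A'$ be the integral closure of $\mathcal A$ in $\mathcal B$. If a point of $\operatorname{Spec}\mathcal B$ is isolated in its fiber over $\operatorname{Spec}\mathcal A$, then some $b\in\mathcal A'$ is nonzero at that point and satisfies $\mathcal A'[b^{-1}]=\mathcal B[b^{-1}]$.

Let $\mathcal B$ be the ring of real functions of $(g,s)\in G\times X$ that are polynomial in $g$, $g^{-1}$ and $s$. Let $\mathcal A$ be the subalgebra generated by the coordinates of $s$ and $gs$. The stabilizer of $x_0$ in $G_{\mathbb C}$ has zero Lie algebra, so it is finite. The theorem therefore applies at $(1,x_0)$ and gives $b$ with $b(1,x_0)\ne0$.

Let $L\subset\mathcal B$ be the span of the matrix entries of $g$ and $g^{-1}$. After replacing $b$ by a power, we have $bL\subset\mathcal A'$. Left translation in $g$ preserves $\mathcal A$, $\mathcal A'$ and $L$. Thus the span $E$ of the translates of $b$ is a finite-dimensional representation with $EL\subset\mathcal A'$.

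Define $\psi:X\to E^*$ by $\psi(s)(f)=f(1,s)$. Then $(g\psi(s))(f)=f(g,s)$. Each element of $\mathcal A'$ satisfies a monic equation over $\mathcal A$, so it is bounded wherever $s$ and $gs$ are bounded. Write $|g|^2=\|g\|^2+\|g^{-1}\|^2$, using Frobenius norms. For every $T$ we obtain

$$|g\psi(s)|\le C_T/|g|\qquad\text{whenever }|s|,\,|gs|\le T.\tag{7}$$

*Step 2: the series.* Let $S$ be a small open ball around $x_0$ in $x_0+(\mathfrak gx_0)^\perp$. We may assume that $b(1,s)\ne0$ on $S$, and that $\sigma(g,s)=gs$ is a local diffeomorphism $G\times S\to X$. The preimages of points under $\sigma$ are discrete and form a semialgebraic family. They are therefore finite, of uniformly bounded size.

For $\phi\in C_c^\infty(S)$, formula (5) thus defines an equivariant map $F_\phi:X\to Y=(E^*)^{\otimes\nu}$. Use a smooth dyadic partition of unity in $|g|$ to write $F_\phi=\sum_{j\ge0}F_{\phi,j}$, where the terms of $F_{\phi,j}$ have $2^{j-1}\le|g|\le2^{j+1}$. Each $F_{\phi,j}$ is smooth, being the pushforward of a compactly supported smooth function under a local diffeomorphism.

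Near a point $(g_0,s_0)$, the inverse of $\sigma$ is

$$x\longmapsto\big(g_0\gamma(g_0^{-1}x),\ \zeta(g_0^{-1}x)\big),$$

where $(\gamma,\zeta)$ is the inverse of $\sigma$ near $(1,s_0)$. The derivatives of $(\gamma,\zeta)$ at $s_0$ of order at most $k$ are bounded uniformly for $s_0\in\operatorname{supp}\phi$. Hence the $x$-derivatives of order at most $k$ of $g\psi(s)$, of $\phi(s)$ and of the cutoffs are $O(|g_0|^c)$. The exponent $c$ does not depend on $\nu$ or $\phi$.

When a term of (5) is differentiated at most $k$ times, at least $\nu-k$ tensor factors remain undifferentiated, and (7) applies to them. On every ball, therefore,

$$\|F_{\phi,j}\|_{C^k}=O\big(2^{j(ck+k-\nu)}\big).$$

Fix an even integer $\nu>ck+k$. Then every $F_\phi$ is $C^k$.

*Step 3: separation.* Let $x_1,x_2,\ldots$ tend to $x_0$ as in the hypothesis. After discarding finitely many, each orbit $Gx_i$ meets $S$ in a nonempty finite set. Choose a point $s_i$ in this set.

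Given $l$, choose $\phi_i\ge0$ that is positive at $s_i$ and vanishes on $S\cap Gx_j$ for all $j\le l$ with $j\ne i$. Then $F_{\phi_i}(x_j)=0$ for these $j$. Since $\nu$ is even,

$$\big\langle F_{\phi_i}(s_i),\,b^{\otimes\nu}\big\rangle=\sum_{gs=s_i}\phi_i(s)\,b(g,s)^\nu\ \ge\ \phi_i(s_i)\,b(1,s_i)^\nu>0.$$

By equivariance, $F_{\phi_i}(x_i)\ne0$. This proves (4). ∎

### A.4 Proof of Proposition 3.12

Let $X=nV$, let $x$ be a minimal vector in the given fiber, and let $H=G_x$ have Lie algebra $\mathfrak h$. Put $f(v)=F(x+v)$.

*Step 1: extension for the stabilizer.* We show that $f$ agrees on $\operatorname{Null}_H(X)$ with an $H$-covariant. The argument is a highest weight computation of the kind underlying Kempf's collapsing theorem [9].

Choose $\mathfrak a$ so that $\mathfrak a\cap\mathfrak h$ is maximal abelian in $\mathfrak p\cap\mathfrak h$. Fix a closed Weyl chamber for $\mathfrak h$. Let $\mathfrak l\oplus\mathfrak n$ be the corresponding minimal parabolic subalgebra of $\mathfrak h$.

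If $\lambda$ lies in this chamber, so does the element $\lambda'$ of Lemma 3.11. Indeed, $\lambda'x=0$ by (a). Also, $\lambda'$ is dominant by (b), because the roots of $\mathfrak h$ are restrictions of roots of $\mathfrak g$. By Lemma 3.1(c), there are thus finitely many dominant $\lambda_j\in\mathfrak a\cap\mathfrak h$, each satisfying Lemma 3.11(c), such that

$$\operatorname{Null}_H(X)=\bigcup_jH^0X_j,\qquad X_j=X_{\lambda_j>0}.$$

Let $\mathfrak l_j=\mathfrak h_{\lambda_j=0}$ and $\mathfrak n_j=\mathfrak h_{\lambda_j>0}$. Lemma 3.11(c) gives $\mathfrak n_jX_j=0$.

By Proposition 3.6, $f$ is polynomial on each $X_j$, of degree at most some $D$. Put

$$E=\bigoplus_{i\le D}\operatorname{Sym}^iX,\qquad E_j=\bigoplus_{i\le D}\operatorname{Sym}^iX_j.$$

The polynomial $f|_{X_j}$ corresponds to a linear map $f_j:E_j\to Y$ that commutes with $\mathfrak l_j\oplus\mathfrak n_j$. The $X_j$ are spanned by subsets of a single weight basis of $X$, so the $E_j$ are spanned by monomials in this basis. The maps $f_i$ and $f_j$ agree on common monomials, since both represent $f$ on $X_i\cap X_j$. They therefore combine into a linear map $E_+=\sum_jE_j\to Y$ that commutes with $\mathfrak l\oplus\mathfrak n$.

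Restrict this map to the $\mathfrak n$-invariants $E_+^{\mathfrak n}$. By semisimplicity, it extends to an $\mathfrak l$-map $E^{\mathfrak n}\to Y^{\mathfrak n}$. The restriction map

$$\operatorname{Hom}_{\mathfrak h}(E,Y)\longrightarrow\operatorname{Hom}_{\mathfrak l}(E^{\mathfrak n},Y^{\mathfrak n})$$

is bijective. Indeed, after complexification, taking $\mathfrak n$-invariants sends distinct irreducible $\mathfrak h$-modules to distinct irreducible $\mathfrak l$-modules. We obtain an $\mathfrak h$-map $\Phi:E\to Y$.

The kernel of $\Phi-f_j$ on $E_j$ is an $\mathfrak l_j$-submodule containing $E_j^{\mathfrak n}$. Since $\mathfrak n_j$ kills $E_j$, we have $E_j^{\mathfrak n}=E_j^{\mathfrak n\cap\mathfrak l_j}$. By Engel's theorem, this space meets every irreducible $\mathfrak l_j$-submodule of $E_j$ nontrivially. As $E_j$ is semisimple, $\Phi=f_j$ on $E_j$.

Thus $\Phi$ defines an $H^0$-covariant that equals $f$ on $\operatorname{Null}_H(X)$. Averaging over the finite group $H/H^0$ gives an $H$-covariant $P$ with the same property.

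*Step 2: extension for $G$.* By Lemma 3.7, $P$ is equivariant for $H_{\mathbb C}=(G_{\mathbb C})_x$. The orbit $G_{\mathbb C}x$ is closed because $x$ is minimal. Luna's slice theorem [14] states that

$$G_{\mathbb C}\times_{H_{\mathbb C}}\operatorname{Null}_{H_{\mathbb C}}(N_{\mathbb C})\longrightarrow X_{\mathbb C},\qquad[g,v]\longmapsto g(x+v),$$

is an isomorphism onto a closed invariant subvariety. Hence $g(x+v)\mapsto gP(v)$ is a regular equivariant map on this subvariety. By linear reductivity, it extends to a covariant $X_{\mathbb C}\to Y_{\mathbb C}$. The real part of its restriction to $X$ is a real covariant. It equals $F$ on $G(x+\operatorname{Null}_H(N))$, which is the given fiber. ∎
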